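# Trading Information Leakage for Differential Privacy in Data Publishing

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sanitizer that publishes an approximation of a database under differential privacy faces a privacy-distortion tradeoff, and for some sources nothing useful can be released below a minimum privacy risk. We ask how much must first be leaked, with no privacy guarantee, for a subsequent private release to beat this tradeoff. We consider $n$ i.i.d. records from a closed convex class of sources, finite alphabets, a single-letter distortion, and a trusted sanitizer that designs both the leak and the release. Under $\varepsilon$-differential privacy, the optimal leak rate is the relative entropy between the set of channels meeting the distortion constraint and the set of locally private channels, at the worst source. For Hamming distortion this is an area under the privacy-distortion curve. Under $(\varepsilon,\delta)$-differential privacy with $\log\log n\ll\log(1/\delta)\ll n$, a leak of $\kappa\log(1/\delta)$ nats has asymptotically the same effect on the optimal distortion as multiplying $\varepsilon$ by $\max\{1,\kappa\}$. For exponentially small $\delta$ we find the optimal rate for uniform sources under Hamming distortion.**

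## I. Introduction

Organizations that share data seldom protect everything they publish in the same way. In the 2020 United States Census, for example, some counts were released exactly and the rest were perturbed. Once a statistic is public, the mechanism that protects the remaining data can be tailored to it. A publisher would like to know how much accuracy this can buy. An individual in the database would like to know how much of the data it can expose.

Sarwate and Sankar [1] studied data publishing under two measures of privacy: information leakage [2] and differential privacy [3]. Their model has a set $\mathcal Q_{\mathsf{RD}}$ of channels that meet a distortion constraint over a class of sources, and a set $\mathcal Q_{\mathsf{DP}}(\varepsilon)$ of locally private channels. The optimal privacy risk $\varepsilon^*_{\mathsf{DP}}$ is the least $\varepsilon$ at which the two sets meet. For biased binary sources they showed that this risk stays bounded away from zero at every nontrivial distortion.

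In this paper we ask what it costs to publish when the two sets do not meet. We let the sanitizer spend both kinds of privacy. It first leaks an arbitrary $k$-nat statistic of the database. It then runs a differentially private mechanism, which it may choose according to the leaked value.

Earlier work compared the two measures as alternatives [4], [5], and studied the protection that remains when a leak accompanies a private release [6]. Short outputs and purely private mechanisms can be composed in any order with bounded max-information [7]. The closest result to ours is due to Rogers, Roth, Smith, and Thakkar [8], who showed that this fails for $(\varepsilon,\delta)$-privacy (see also De [9]). They leak a syndrome of $O(\varepsilon^{-1}\log(1/\delta)\log n)$ bits, after which a private mechanism reveals a binary database exactly. In the other direction, bounds on guessing a uniformly distributed database [10], [11] give lower bounds on $k$ by a union bound. For uniform bits under Hamming distortion, [11] yields in this way the converse of our Theorem 1, and a bound of about $\log(1/\delta)$ in the setting of our Theorem 3. To our knowledge, the optimal leak has not been determined under either form of differential privacy.

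We determine it asymptotically for i.i.d. data on finite alphabets. Under pure privacy, the leak per record is the relative entropy from $\mathcal Q_{\mathsf{RD}}$ to $\mathcal Q_{\mathsf{DP}}(\varepsilon)$ at the worst source. This quantity joins the two problems of [1]: for each source it is the rate-distortion function at $\varepsilon=0$, and it first vanishes at $\varepsilon=\varepsilon^*_{\mathsf{DP}}$. Under approximate privacy with $\log\log n\ll\log(1/\delta)\ll n$, a leak of $\kappa\log(1/\delta)$ nats is asymptotically worthless for $\kappa\le1$. For $\kappa>1$ it achieves exactly the distortion of a $\kappa\varepsilon$-private channel. At constant distortion this removes the factor $\log n$ from [8], identifies the constant, and supplies a matching converse.

## II. Problem models

*Notation:* logarithms are natural, $h$ is the binary entropy, and $[v]_+=\max\{v,0\}$. The alphabets $\mathcal X$ and $\hat{\mathcal X}$ are finite, and $M=|\mathcal X|\ge2$. We write $a\in\mathcal X$ and $b\in\hat{\mathcal X}$ for letters, $x,u\in\mathcal X^n$ and $y\in\hat{\mathcal X}^n$ for sequences, and $d_H$ for Hamming distance. The memoryless extension of a channel $Q$ is $Q^n$, and
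$$\mathrm{KL}(V\|Q|P)=\sum_{a,b}P(a)V(b|a)\log\frac{V(b|a)}{Q(b|a)}.$$

### A. Rate distortion

Let $d\ge0$ be a distortion measure with $\min_b d(a,b)=0$ for each $a$, and let $d(x,y)=\frac1n\sum_i d(x_i,y_i)$. The database $X^n$ is i.i.d. with a distribution $P$ in a known closed convex class $\mathcal P$. Following [1], define
$$\mathcal Q_{\mathsf{RD}}(\mathcal P,D)=\Big\{V:\max_{P\in\mathcal P}\mathbb E_{P\times V}[d]\le D\Big\}.$$
We write $P$ for the class $\{P\}$.

### B. Differential privacy

A mechanism $Q$ on $\mathcal X^n$ is $(\varepsilon,\delta)$-private if
$$Q(E|u)\le e^\varepsilon Q(E|u')+\delta \tag{1}$$
for all events $E$ whenever $d_H(u,u')\le1$. It is $\varepsilon$-private if this holds with $\delta=0$. Integrating over level sets extends (1) to the expectation of any function $f\ge0$, with $\delta\max f$ in place of $\delta$. Except in one remark, $\varepsilon>0$ is fixed.

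### C. Private channels

Let $\mathcal Q_{\mathsf{DP}}(\varepsilon)$ be the set of $\varepsilon$-private channels from $\mathcal X$ to $\hat{\mathcal X}$. The tradeoff of [1] is given by either of the functions
$$D^*(\mathcal P,\varepsilon)=\min_{Q\in\mathcal Q_{\mathsf{DP}}(\varepsilon)}\max_{P\in\mathcal P}\mathbb E_{P\times Q}[d],$$
$$\varepsilon^*_{\mathsf{DP}}(\mathcal P,D)=\inf\{\beta\ge0:D^*(\mathcal P,\beta)\le D\}.$$
By the minimax theorem, $D^*(\mathcal P,\varepsilon)=\max_{P\in\mathcal P}D^*(P,\varepsilon)$. This function is right continuous in $\varepsilon$ by compactness. It is left continuous because mixing a channel with the uniform distribution brings its privacy risk strictly below $\varepsilon$.

A *private subchannel* is a nonnegative kernel that satisfies (1) with $\delta=0$ and has row sums at most one.

**Lemma 1** *Every private subchannel from $\mathcal X$ to $\hat{\mathcal X}$ is entrywise at most some channel in $\mathcal Q_{\mathsf{DP}}(\varepsilon)$.*

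*Proof:* Let $m(b)=\max_aQ(b|a)$. If $\sum_bm(b)\le1$, a channel with identical rows dominates $Q$. Otherwise move each row along the segment toward $m$ until it sums to one. The entries of column $b$ remain in $[e^{-\varepsilon}m(b),m(b)]$. ■

### D. Publishing after a leak

A *$(k,\varepsilon,\delta)$ scheme* has three parts:

- public randomness $\omega$, independent of the data;
- a leak $S=f_\omega(X^n)$, taking values in a set of at most $e^k$ elements;
- mechanisms $Q_{\omega,s}$, each $(\varepsilon,\delta)$-private on all of $\mathcal X^n$.

The sanitizer publishes $\hat X^n\sim Q_{\omega,S}(\cdot|X^n)$. The mechanisms need not be memoryless, and the scheme as a whole need not be differentially private.

Let $D_n(\mathcal P,k,\varepsilon,\delta)$ be the infimum of $\max_{P\in\mathcal P}\mathbb E[d(X^n,\hat X^n)]$ over such schemes. For a given sequence $\delta_n$, the *optimal leak rate* is
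$$R^*=\inf\Big\{R\ge0:\limsup_{n\to\infty}D_n(\mathcal P,nR,\varepsilon,\delta_n)\le D\Big\}.$$
We will compare it with
$$L(P,D,\varepsilon)=\min_{V\in\mathcal Q_{\mathsf{RD}}(P,D)}\ \min_{Q\in\mathcal Q_{\mathsf{DP}}(\varepsilon)}\mathrm{KL}(V\|Q|P). \tag{2}$$

## III. Simulating a mechanism

All of our schemes come from one construction. We cover the databases by random cells, in the manner of the Poisson representation of a channel [12]. We color the cells at random and leak the color of a cell containing the data. The private mechanism then selects a cell of that color by its distance from the data, an idea from [8], [13]. The main difficulty is normalization, since dividing the weights by their sum can double the privacy risk. We instead trim the cells so that no division is needed.

**Lemma 2** *Fix $\beta\ge0$, $\alpha>0$, and $\eta\in(0,1/5)$. Suppose that either*

*(a) $\delta_n=0$, $\beta<\varepsilon$, and $t=\lceil 3\varepsilon^{-1}\log n\rceil$, or*

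*(b) $\delta_n>0$, $\log\log n=o(\log(1/\delta_n))$, and $t=\lceil(1+\alpha)\varepsilon^{-1}\log(1/\delta_n)\rceil$.*

*Then the following holds for all large $n$. Let $Q$ be a $\beta$-private mechanism from $\mathcal X^n$ to $\hat{\mathcal X}^n$, and let $W$ be a channel on a set $\mathcal A\subseteq\mathcal X^n$ with $W(y|x)\le e^\rho Q(y|x)$ for $x\in\mathcal A$, where $\rho\ge0$. There is a $(k,\varepsilon,\delta_n)$ scheme with*
$$k=\rho+\beta t+O(1)$$
*whose output law on each $x\in\mathcal A$ is within total variation distance $5\eta$ of $W(\cdot|x)$.*

*Proof:* Put $c=\log(1/\eta)>1$ and $K=\lceil c^2e^{\rho+\beta t}/\eta\rceil$. Let $\ell=n$ in case (a) and $\ell=t$ in case (b), so that $2\le t\le\ell$ for large $n$. Let
$$B=2+\log\big((\ell+1)(nM)^\ell c/\eta\big)=O(\ell\log n).$$

*Cells.* The public randomness is a Poisson process of points $z=(y,\tau,s)$ in $\hat{\mathcal X}^n\times(0,1]\times\{1,\dots,K\}$. For each $y$ and $s$ its intensity in $\tau$ is $c/K$. The point $z$ has label $y$, color $s$, and cell
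$$T_z=\{x\in\mathcal A:\tau\le W(y|x)\}.$$
The number of cells containing a given $x\in\mathcal A$ is Poisson with mean $c$, and their labels are i.i.d. with law $W(\cdot|x)$. Using further public randomness, the sanitizer picks one of these cells uniformly and leaks its color. If there is none, it leaks color 1. Thus $k=\log K$.

If $d_H(u,T_z)\le r$, then $\tau\le e^{\rho+\beta r}Q(y|u)$ by the privacy of $Q$. The number of cells of a given color within distance $r$ of $u$ is therefore Poisson with mean at most
$$\frac cK e^{\rho+\beta r}\le\frac\eta c\,e^{\beta(r-t)}. \tag{3}$$

*Trimming.* Let $C_z$ consist of those $x\in T_z$ for which

1. no other cell of the same color is within distance $t$ of $x$, and
2. for all $u$ with $d_H(u,x)\le\ell$ and all integers $0\le r\le\ell$, at most $Be^{\beta[r-t]_+}$ other cells of that color are within distance $r$ of $u$.

Fix $x\in\mathcal A$ and a color. By (3), some cell of that color is within distance $t$ of $x$ with probability at most $\eta/c$. A Poisson variable with mean at most $m$, where $m\ge1$, exceeds $Bm$ with probability at most $e^{(e-1-B)m}\le e^{2-B}$. There are at most $(\ell+1)(nM)^\ell$ pairs $(u,r)$ in condition 2, so one of those counts is too large with probability at most $\eta/c$.

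By the Mecke equation [14, Thm. 4.1], the other points, as seen from a point of the process, form a Poisson process with the same intensity. The expected number of $z$ with $x\in T_z\setminus C_z$ is thus at most $c\cdot2\eta/c=2\eta$.

*The mechanism.* Fix the process and a color $s$. Consider only points $z$ of that color with $C_z\neq\emptyset$, and let $r_z(u)=d_H(u,C_z)$. By condition 1, the trimmed cells are at distance at least $t+1$ from each other. Also, for every $u\in\mathcal X^n$ and $0\le r\le\ell$,
$$\#\{z:r_z(u)\le r\}\le(B+1)e^{\beta[r-t]_+}. \tag{4}$$
To see this, take any $z$ in the set and apply condition 2 at the point of $C_z$ nearest to $u$.

Let $\sigma(v)=1/(1+e^{-v})$. On input $u$ the mechanism selects $z$ with probability
$$w_z(u)=(1-\eta)\,\sigma\big(c-\varepsilon r_z(u)\big)\,\mathbf 1(r_z(u)\le\ell)$$
and publishes its label. With the remaining probability $F(u)=1-\sum_zw_z(u)$ it publishes a fixed sequence.

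*Privacy.* Let $d_H(u,u')\le1$. Since $\log\sigma$ is 1-Lipschitz, $w_z(u)\le e^\varepsilon w_z(u')$ unless $r_z(u)=\ell$ and $r_z(u')=\ell+1$. This exception cannot occur in case (a). In case (b) we have $\log B=o(t)$, so by (4) the exceptional points have total weight at most $(B+1)e^{c-\varepsilon t}\le\delta_n$ for large $n$.

It remains to show that $0<F(u)\le e^\varepsilon F(u')$. By the separation of the trimmed cells, at most one point $z_0$ has $\min\{r_{z_0}(u),r_{z_0}(u')\}<t/2$. Both of its distances are then at most $\ell$. By (4), the other points have total weight, at either input, at most
$$e^c(B+1)\sum_{t/2\le r\le\ell}e^{\beta[r-t]_+-\varepsilon r}=O(Be^{-\varepsilon t/2})=o(1).$$
Here we used $\beta<\varepsilon$ in case (a) and $\ell=t$ in case (b). Take $n$ large enough that this is at most $\eta(1-e^{-\varepsilon})$. Put $H(v)=(1-\eta)\sigma(\varepsilon r_{z_0}(v)-c)$, or $H=1-\eta$ if there is no $z_0$. Then
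$$\eta e^{-\varepsilon}+H(v)\le F(v)\le\eta+H(v),\qquad v\in\{u,u'\}.$$
Since $H(u)\le e^\varepsilon H(u')$, the claim follows.

*Accuracy.* Let $x\in\mathcal A$. With probability $1-e^{-c}=1-\eta$ some cell contains $x$, and given this the label of the chosen cell has law $W(\cdot|x)$. The probability that $x$ was trimmed from that cell is at most $2\eta$. If it was not, the mechanism selects the cell with probability $(1-\eta)\sigma(c)\ge1-2\eta$. The errors sum to at most $5\eta$. ■

## IV. Pure differential privacy

### A. General distortion measures

Our first result gives (2) an operational meaning.

**Theorem 1** *Let $\delta_n=0$. For every closed convex class $\mathcal P$, every $\varepsilon>0$, and every $D\ge0$,*
$$R^*=\sup_{P\in\mathcal P}L(P,D,\varepsilon).$$

*Proof:* We begin with achievability. Fix $\sup_PL(P,D,\varepsilon)<R_1<R_2<R$ and a small $\eta>0$. For each $P\in\mathcal P$ take an optimal pair $(V,Q)$ in (2), and mix $Q$ slightly with the uniform distribution. Then $Q$ is positive and $\beta$-private for some $\beta<\varepsilon$. Moreover,
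$$\mathrm{KL}(V\|Q|P')<R_1,\qquad\mathbb E_{P'\times V}[d]<D+\eta$$
for all $P'$ in an open neighborhood of $P$. Finitely many of these neighborhoods cover $\mathcal P$.

Fix one of them, and let $\mathcal A$ be the set of databases whose type lies in it. For $x\in\mathcal A$ and $Y\sim V^n(\cdot|x)$, the variable $\log(V^n(Y|x)/Q^n(Y|x))$ has mean below $nR_1$ and variance $O(n)$. It is therefore at most $nR_2$ with probability $1-O(1/n)$. Let $W(\cdot|x)$ be $V^n(\cdot|x)$ conditioned on this event. Lemma 2(a) applies with $\rho=nR_2+\log2$.

The sanitizer leaks the index of a neighborhood containing the type of the data and then runs the corresponding scheme. Such a neighborhood exists with probability tending to one, uniformly over $\mathcal P$, and otherwise any index is used. The leak is $nR_2+O(\log n)\le nR$. The distortion is at most $D+\eta+5\eta\max d+o(1)$, and $\eta$ is arbitrary.

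For the converse, fix $P\in\mathcal P$ and $\lambda\ge0$. Put $Z_Q(a)=\sum_bQ(b|a)e^{-\lambda d(a,b)}$ and
$$\begin{aligned}\Phi(\lambda)&=\min_{V,\ Q\in\mathcal Q_{\mathsf{DP}}(\varepsilon)}\big\{\mathrm{KL}(V\|Q|P)+\lambda\mathbb E_{P\times V}[d]\big\}\\&=-\max_{Q\in\mathcal Q_{\mathsf{DP}}(\varepsilon)}\sum_aP(a)\log Z_Q(a).\end{aligned}\tag{5}$$
The minimum over $V$ is attained at $V(b|a)=Q(b|a)e^{-\lambda d(a,b)}/Z_Q(a)$. Since $L$ is convex, nonincreasing, and lower semicontinuous in $D$,
$$L(P,D,\varepsilon)=\sup_{\lambda\ge0}\{\Phi(\lambda)-\lambda D\}. \tag{6}$$

Let $Z=Z_{Q^*}$ for an optimal $Q^*$ in (5), and put $G(a,b)=P(a)e^{-\lambda d(a,b)}/Z(a)$. We claim that every private subchannel $Q$ on $\mathcal X^n$ satisfies
$$\sum_{x,y}Q(y|x)\prod_{i=1}^nG(x_i,y_i)\le1. \tag{7}$$
For a channel with $n=1$ this is the first-order optimality condition in (5), and Lemma 1 extends it to subchannels. For $n>1$ define
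$$Q'(y^{n-1}|x^{n-1})=\sum_{a,b}G(a,b)\,Q(y^{n-1},b\,|\,x^{n-1},a).$$
This kernel satisfies the privacy inequalities, being a nonnegative combination of kernels that do. For fixed $x^{n-1}$, the kernel $\sum_{y^{n-1}}Q(y^{n-1},b|x^{n-1},a)$ is a single-letter private subchannel. By the case $n=1$, the row sums of $Q'$ are at most one. Induction gives (7).

Now take any $(k,\varepsilon,0)$ scheme. Compare the law of $(X^n,\omega,S,\hat X^n)$ with a reference law in which $(\omega,S)$ keeps its marginal but is independent of $X^n$, and $\hat X^n$ is still drawn from $Q_{\omega,S}(\cdot|X^n)$. The relative entropy between the two laws is $I(X^n;S|\omega)\le k$.

Under the reference law, the channel from $X^n$ to $\hat X^n$ is a mixture of $\varepsilon$-private mechanisms and so is $\varepsilon$-private. By (7), the variable
$$\Psi=-\sum_{i=1}^n\big(\lambda d(X_i,\hat X_i)+\log Z(X_i)\big)$$
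has $\mathbb E_{\mathrm{ref}}[e^\Psi]\le1$. The Donsker–Varadhan inequality gives
$$k\ge\mathbb E[\Psi]=n\big(\Phi(\lambda)-\lambda\mathbb E[d(X^n,\hat X^n)]\big).$$
Hence $R^*\ge\Phi(\lambda)-\lambda D$, and (6) completes the proof. ■

The converse used only $I(X^n;S|\omega)\le k$, so the rate is the same when the leak is measured by mutual information, as in [1]. At $\varepsilon=0$ the private channels ignore their input, and (2) reduces to the rate-distortion function of $P$. At the other end, $L(P,D,\varepsilon)=0$ exactly when $\varepsilon\ge\varepsilon^*_{\mathsf{DP}}(P,D)$.

### B. Hamming distortion

For Hamming distortion the leak can be read off the privacy-distortion curve.

**Theorem 2** *Let $\hat{\mathcal X}=\mathcal X$ and $d(a,b)=\mathbf 1(a\ne b)$. For every $P$, $\varepsilon>0$, and $D\in[0,1]$,*
$$L(P,D,\varepsilon)=\int_D^1\big[\varepsilon^*_{\mathsf{DP}}(P,v)-\varepsilon\big]_+\,dv. \tag{8}$$

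*Proof:* We first put the single-source tradeoff, which is known [4], into a convenient form. For $\beta>0$ let $\theta_\beta>0$ solve
$$\sum_a[P(a)-\theta_\beta]_+=(e^\beta-1)\theta_\beta.$$
The solution is unique and strictly decreasing in $\beta$. Let $q_a=Q(a|a)$ be the diagonal of some $Q\in\mathcal Q_{\mathsf{DP}}(\beta)$. Summing the row with the largest diagonal entry gives
$$\sum_aq_a+(e^\beta-1)\max_aq_a\le e^\beta. \tag{9}$$
Conversely, every $q\ge0$ with equality in (9) is such a diagonal. Indeed, Lemma 1 applies to the subchannel $q_be^{-\beta\mathbf 1(a\ne b)}$, and (9) prevents its diagonal from increasing.

By (9) and the definition of $\theta_\beta$,
$$\sum_a\max\{1,P(a)/\theta_\beta\}\,q_a\le e^\beta. \tag{10}$$
Equality holds if (9) is tight and $q$ takes its maximum at every $a$ with $P(a)>\theta_\beta$. Thus $\sum_aP(a)q_a\le e^\beta\theta_\beta$, with equality for a $q$ that is constant on those letters and zero elsewhere. Therefore
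$$D^*(P,\beta)=1-e^\beta\theta_\beta.$$

We now solve (5) for $\lambda>0$. Let $\theta=\theta_\varepsilon$ and $\theta'=\theta_{\varepsilon+\lambda}$, and put
$$c_a=\min\{\max\{P(a),\theta'\},\theta\},\qquad q^*_a=\frac{c_a-\theta'}{(e^\lambda-1)\theta'}.$$
We have $\max_ac_a=\theta$ and $\sum_a(c_a-\theta')=(e^{\varepsilon+\lambda}-1)\theta'-(e^\varepsilon-1)\theta$. It follows that $q^*$ satisfies (9) with equality for $\beta=\varepsilon$.

For Hamming distortion $Z_Q(a)=e^{-\lambda}+(1-e^{-\lambda})q_a$, which equals $e^{-\lambda}c_a/\theta'$ at $q^*$. The gradient at $q^*$ of the concave function $\sum_aP(a)\log Z_Q(a)$ is thus a positive multiple of $(P(a)/c_a)_a$. Now $P(a)/c_a\le\max\{1,P(a)/\theta\}$, with equality wherever $q^*_a>0$. By (10), every feasible $q$ satisfies
$$\sum_a\frac{P(a)}{c_a}q_a\le e^\varepsilon=\sum_a\frac{P(a)}{c_a}q^*_a,$$
so $q^*$ is optimal. The corresponding $V$ has distortion
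$$1-\sum_a\frac{P(a)q_a^*}{e^{-\lambda}c_a/\theta'}=1-e^{\varepsilon+\lambda}\theta'=D^*(P,\varepsilon+\lambda).$$

This distortion is a supergradient of the continuous concave function $\Phi$ at $\lambda$, and $\Phi(0)=0$. Hence $\Phi(\lambda)=\int_\varepsilon^{\varepsilon+\lambda}D^*(P,\beta)\,d\beta$, and (6) gives
$$L(P,D,\varepsilon)=\int_\varepsilon^\infty[D^*(P,\beta)-D]_+\,d\beta.$$
This integral and (8) are both the area of $\{(v,\beta):\beta>\varepsilon,\ D<v<D^*(P,\beta)\}$. ■

Consider the binary class $\{(1-p,p):p_{\min}\le p\le p_{\max}\}$ of [1], with $p_{\max}\le1/2$. Without a leak the best distortion is $D_1=\min\{p_{\max},1/(1+e^\varepsilon)\}$. For $D\le D_1$, Theorems 1 and 2 give
$$R^*=h(D_1)-h(D)-\varepsilon(D_1-D). \tag{11}$$
For uniform bits, vanishing distortion costs $\log(1+e^{-\varepsilon})$ nats per record.

Although (2) is written in terms of local channels, local mechanisms cannot attain it in general. Take uniform bits, and suppose that each $Q_{\omega,s}$ passes the records independently through $\varepsilon$-private channels and then processes the outputs. Each such channel is a degraded randomized response [15], so its capacity is at most $\log2-h(D_1)$. Distortion $D$ requires $\log2-h(D)$ nats per record in total. The leak rate is then at least $h(D_1)-h(D)$, which exceeds (11) by $\varepsilon(D_1-D)$.

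## V. Approximate differential privacy

### A. A growth lemma

When $\delta>0$ the bound (7) fails. We replace it by following the probability of a good output as the input moves away from the set on which the mechanism is accurate. For about $\varepsilon^{-1}\log(1/\delta)$ steps this probability is large compared with $\delta$ at every input reached, so the additive error in (1) has little effect.

Let $E_j(u)\subseteq\hat{\mathcal X}^n$, $j\ge0$, be sets with $E_j(u)\subseteq E_{j+1}(u')$ whenever $d_H(u,u')\le1$. For a mechanism $Q$ and $\eta>0$, let $A=\{x:Q(E_0(x)|x)\ge\eta\}$. Put $A_j=\{u:d_H(u,A)\le j\}$ and
$$m_j=\sum_{u\in A_j}P^n(u)\,Q(E_j(u)|u).$$

**Lemma 3** *For all $\varepsilon,\eta,C_1>0$ there is a constant $C$ with the following property. Let $Q$ be $(\varepsilon,\delta)$-private with $0<\delta\le1/C$, and suppose that*
$$m_j\le e^{\varepsilon-\beta_j}m_{j+1}+C_1\delta P^n(A_j),\qquad0\le j<J. \tag{12}$$
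*Let $g_i=\exp(-\sum_{j<i}(\beta_j-\varepsilon))$ and $t=\lfloor\varepsilon^{-1}\log(1/(C\delta))\rfloor$. Then*
$$P^n(A)\le\Gamma:=C\Big(g_J+\delta\sum_{t\le i<J}g_i\Big).$$

*Proof:* For $j\le t$ we have $\delta e^{\varepsilon j}\le e^{-\varepsilon(t-j)}/C$. Let $u\in A_j$, and apply (1) along a path from $A$ to $u$. If $C$ is large enough,
$$Q(E_j(u)|u)\ge\eta e^{-\varepsilon j}-\frac{\delta}{e^\varepsilon-1}\ge\frac\eta2e^{-\varepsilon j}.$$
If also $C\ge2C_1/\eta$, the last term of (12) is at most $e^{-\varepsilon(t-j)}m_j$. For $j<t'=\min\{t,J\}$ we therefore have
$$(1-e^{-\varepsilon(t-j)})\,g_jm_j\le g_{j+1}m_{j+1}.$$
Thus $g_{t'}m_{t'}\ge m_0\prod_{i\ge1}(1-e^{-\varepsilon i})$, and the product is positive.

For $t'\le j<J$, (12) gives $g_jm_j\le g_{j+1}m_{j+1}+C_1\delta g_j$. Sum these inequalities, and use $m_J\le1$ and $m_0\ge\eta P^n(A)$. ■

Suppose the lemma applies to every mechanism of a scheme. For each $\omega$, the union of the sets $A$ over all values of the leak has probability at most $e^k\Gamma$. Hence
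$$\mathbb P\big(\hat X^n\in E_0(X^n)\big)\le\eta+e^k\Gamma. \tag{13}$$

### B. Subexponential $\delta$

**Theorem 3** *Let $\mathcal P$ be a closed convex class and let $\varepsilon>0$. Suppose that $\log\log n=o(\log(1/\delta_n))$, that $\log(1/\delta_n)=o(n)$, and that $k_n/\log(1/\delta_n)\to\kappa\in[0,\infty)$ with $k_n\ge0$. Then*
$$\lim_{n\to\infty}D_n(\mathcal P,k_n,\varepsilon,\delta_n)=D^*\big(\mathcal P,\max\{1,\kappa\}\,\varepsilon\big).$$

*Proof:* For $\kappa\le1$, the optimal memoryless channel achieves the limit with no leak. For $\kappa>1$, take $\beta<\kappa\varepsilon$ and choose $\alpha>0$ with $(1+\alpha)\beta<\kappa\varepsilon$. Let $V$ attain $D^*(\mathcal P,\beta)$, and apply Lemma 2(b) with $W=Q=V^n$ and $\rho=0$. For large $n$ the leak is at most $k_n$ and the distortion is at most $D^*(\mathcal P,\beta)+5\eta\max d$. Let $\eta\to0$ and $\beta\uparrow\kappa\varepsilon$.

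For the converse, fix $\beta>\max\{1,\kappa\}\varepsilon$ and $P\in\mathcal P$. Fix $\eta>0$, distinct letters $a,a'$ in the support of $P$, and a letter $b$. Let $N_{ab}(u,y)$ count the positions with $(u_i,y_i)=(a,b)$, and put
$$\phi(u,y)=\frac{N_{ab}(u,y)}{P(a)}-e^\beta\frac{N_{a'b}(u,y)}{P(a')}.$$
Changing one entry of $u$ changes $\phi$ by at most $\Delta=1/P(a)+e^\beta/P(a')$. We may therefore take
$$E_j(u)=\{y:\phi(u,y)>\eta n-\Delta j\},\qquad J=\lfloor\eta n/(2\Delta)\rfloor.$$

We verify (12) for any $(\varepsilon,\delta_n)$-private $Q$. For $j<J$,
$$m_j=\sum_{u\in A_j}\sum_{i:u_i=a}P^n(u)\sum_yQ(y|u)\frac{\mathbf 1(y\in E_j(u),\,y_i=b)}{N_{ab}(u,y)},$$
where the fraction is zero when its numerator is. On $E_j(u)$ we have $N_{ab}>\eta nP(a)/2$, so the fraction is at most $C_1/n$ with $C_1=2/(\eta P(a))$.

Let $u'$ be $u$ with its $i$th entry changed to $a'$. By (1), we may replace $Q(y|u)$ by $e^\varepsilon Q(y|u')$ at a total additive cost of at most $C_1\delta_nP^n(A_j)$. In each resulting term $u'\in A_{j+1}$ and $y\in E_{j+1}(u')$, and
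$$P^n(u)=P^n(u')\frac{P(a)}{P(a')},\qquad N_{ab}(u,y)=N_{ab}(u',y)+1.$$
A pair $(u',y)$ arises from at most $N_{a'b}(u',y)$ indices $i$. The coefficient of $P^n(u')Q(y|u')$ is thus at most
$$e^\varepsilon\frac{P(a)N_{a'b}(u',y)}{P(a')(N_{ab}(u',y)+1)}\le e^{\varepsilon-\beta},$$
because $\phi(u',y)>0$. This proves (12) with $\beta_j=\beta$.

Since $J=\Theta(n)$ and $\log(1/\delta_n)=o(n)$, Lemma 3 gives
$$\Gamma=O\big(e^{-(\beta-\varepsilon)J}+\delta_ne^{-(\beta-\varepsilon)t}\big)=O(\delta_n^{\beta/\varepsilon}).$$
As $\kappa<\beta/\varepsilon$, we have $e^{k_n}\Gamma\to0$. By (13), any sequence of schemes has $\mathbb P(\phi(X^n,\hat X^n)>\eta n)\le\eta+o(1)$. Since $\phi\le n/P(a)$ and $\eta$ is arbitrary, $\limsup_n\mathbb E[\phi]/n\le0$.

Define the averaged channel $\bar V_n(b|a)=\frac1n\sum_i\mathbb P(\hat X_i=b|X_i=a)$. Then
$$\mathbb E[\phi]/n=\bar V_n(b|a)-e^\beta\bar V_n(b|a').$$
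Every limit point of $\bar V_n$ is therefore $\beta$-private on the support of $P$, and it extends to a channel in $\mathcal Q_{\mathsf{DP}}(\beta)$ by repeating a row. The distortion of the scheme under $P$ is $\mathbb E_{P\times\bar V_n}[d]$, so $\liminf_nD_n\ge D^*(P,\beta)$. Maximize over $P$ and let $\beta\downarrow\max\{1,\kappa\}\varepsilon$. ■

The theorem covers the usual choice $\delta_n=n^{-c}$, for which a leak of $O(\log n)$ nats reaches any fixed positive distortion. It also shows that the discontinuity found in [1] becomes a minimum size for a useful leak. Take the binary class with $0<p_{\max}<1/2$, and suppose that $\varepsilon<\varepsilon_0=\log\frac{1-p_{\max}}{p_{\max}}$. The limiting distortion then stays at its trivial value $p_{\max}$ for $\kappa\le\varepsilon_0/\varepsilon$, and equals $1/(1+e^{\kappa\varepsilon})$ for larger $\kappa$.

### C. Exponentially small $\delta$

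For uniform sources under Hamming distortion we can also treat the regime between Theorems 1 and 3. Here $\varepsilon^*(v)=\varepsilon^*_{\mathsf{DP}}(P,v)$ equals $\log\frac{(M-1)(1-v)}{v}$ for $v\le1-1/M$ and is zero afterward. Let $D_0=D^*(P,\varepsilon)$.

**Theorem 4** *Let $P$ be uniform, let $d$ be the Hamming distortion, and let $\delta_n=e^{-\gamma n}$ with $\gamma>0$. For $0\le D<D_0$,*
$$R^*=\min\Big\{L(P,D,\varepsilon),\ \int_D^{D+\gamma/\varepsilon}\varepsilon^*(v)\,dv\Big\}.$$

*Proof:* The first term is achievable by Theorem 1. By (8), it is the smaller term if $D+\gamma/\varepsilon\ge D_0$. Otherwise let $\beta=\varepsilon^*(D+\gamma/\varepsilon)$. Repeat the achievability argument of Theorem 1 with a pair attaining $L(P,D,\beta)$, using Lemma 2(b) and letting $\alpha\to0$. This achieves the rate $L(P,D,\beta)+\beta\gamma/\varepsilon$, which equals the second term by (8).

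For the converse, fix $D<D'<D_0$ and take
$$E_j(u)=\{y:d_H(u,y)\le nD'+j\},\qquad J=\lfloor n(D_0-D')\rfloor.$$
Consider a term $(u,y)$ of $m_j$ with $j<J$ and $d_H(u,y)=r$. Split it evenly among the $(n-r)(M-1)$ ways of changing an entry of $u$ that agrees with $y$, and apply (1) to each change as before. Since $n-r\ge n/M$, the additive cost is at most $M\delta_nP^n(A_j)$. A pair at distance $r+1$ arises in at most $r+1$ ways, and
$$\frac{r+1}{(n-r)(M-1)}\le e^{-\beta_j},\qquad\beta_j:=\varepsilon^*\Big(D'+\frac{j+1}n\Big)\ge\varepsilon.$$
Thus (12) holds with $C_1=M$. The sequence $g_i$ is nonincreasing, so $\Gamma\le C(g_J+n\delta_ng_t)$, with the second term present only if $t<J$.

Suppose that a sequence of schemes has limiting distortion at most $D$. By Markov's inequality, the left side of (13) is eventually at least $2\eta$ for some fixed $\eta>0$. Hence $k\ge\log(\eta/\Gamma)$. Riemann sums give
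$$-\tfrac1n\log g_J\to L(P,D',\varepsilon),\qquad-\tfrac1n\log(\delta_ng_t)\to\int_{D'}^{D'+\gamma/\varepsilon}\varepsilon^*(v)\,dv,$$
the second limit being taken along those $n$ with $t<J$. Let $D'\downarrow D$. ■

For uniform bits at $D=0$ and $\gamma\le\varepsilon/2$, the rate is $\min\{\log(1+e^{-\varepsilon}),h(\gamma/\varepsilon)\}$. Beyond a finite critical exponent $\gamma$, the relaxation to $\delta>0$ saves nothing in rate.

## VI. Conclusion

We studied how much unprotected information a trusted sanitizer must leak so that a differentially private release of i.i.d. finite-alphabet data can reach a given distortion. Although the mechanisms may act on the whole database, each answer is expressed through the single-letter objects of [1]. Our converses hold for every leak of the given size, so they also limit what an adversary can reconstruct from exactly published statistics together with a private release. Our constructions use specially designed leaks and are not computationally efficient. Particular statistics, such as population totals, may be far less useful.

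Two ranges of $\delta$ remain open. We have not determined the rate for exponentially small $\delta$ beyond uniform sources under Hamming distortion. At the other extreme, the converse in Theorem 3 allows $\delta_n$ to vanish arbitrarily slowly, but our construction needs $\log(1/\delta_n)$ to grow faster than $\log\log n$. We do not know whether this condition is necessary.

## References

[1] A. D. Sarwate and L. Sankar, "A rate-disortion perspective on local differential privacy," in *Proc. 52nd Allerton Conf. on Communication, Control, and Computing*, 2014.

[2] L. Sankar, S. R. Rajagopalan, and H. V. Poor, "Utility-privacy tradeoffs in databases: An information-theoretic approach," *IEEE Trans. Inf. Forensics Security*, vol. 8, no. 6, 2013.

[3] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *Proc. Theory of Cryptography Conf.*, 2006.

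[4] K. Kalantari, L. Sankar, and A. D. Sarwate, "Robust privacy-utility tradeoffs under differential privacy and Hamming distortion," *IEEE Trans. Inf. Forensics Security*, vol. 13, no. 11, 2018. arXiv:1601.06426.

[5] W. Wang, L. Ying, and J. Zhang, "On the relation between identifiability, differential privacy, and mutual-information privacy," *IEEE Trans. Inf. Theory*, vol. 62, no. 9, 2016. arXiv:1402.3757.

[6] K. Ligett, C. Peale, and O. Reingold, "Bounded-leakage differential privacy," in *Proc. 1st Symp. on Foundations of Responsible Computing*, 2020, pp. 10:1–10:20.

[7] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Generalization in adaptive data analysis and holdout reuse," in *Advances in Neural Information Processing Systems 28*, 2015.

[8] R. Rogers, A. Roth, A. Smith, and O. Thakkar, "Max-information, differential privacy, and post-selection hypothesis testing," in *Proc. IEEE Symp. on Foundations of Computer Science*, 2016. arXiv:1604.03924.

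[9] A. De, "Lower bounds in differential privacy," in *Proc. Theory of Cryptography Conf.*, 2012. arXiv:1107.2183.

[10] M. S. Alvim, M. E. Andrés, K. Chatzikokolakis, P. Degano, and C. Palamidessi, "Differential privacy: On the trade-off between utility and information leakage," arXiv:1103.5188, 2011.

[11] T. Steinke, M. Nasr, and M. Jagielski, "Privacy auditing with one (1) training run," in *Advances in Neural Information Processing Systems 36*, 2023. arXiv:2305.08846.

[12] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, no. 11, 2018.

[13] C. Dwork and J. Lei, "Differential privacy and robust statistics," in *Proc. ACM Symp. on Theory of Computing*, 2009.

[14] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[15] P. Kairouz, S. Oh, and P. Viswanath, "The composition theorem for differential privacy," *IEEE Trans. Inf. Theory*, vol. 63, no. 6, 2017.
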